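\documentclass[10pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\Db}{\Delta_{\mathrm{between}}}
\newcommand{\Dw}{\Delta_{\mathrm{within}}}
\newcommand{\db}{D_{\mathrm b}}
\newcommand{\dw}{D_{\mathrm w}}
\newcommand{\sS}{\mathsf S}
\newcommand{\sN}{\mathsf N}

\begin{document}

\title[Optimal SNR thresholds for breakpoint estimation]{Optimal Signal-to-Noise Thresholds for Pathwise Breakpoint Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
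\subjclass[2020]{Primary 62M10; Secondary 62H12, 62H25, 62C20}
\keywords{Breakpoint estimation, quasi-maximum likelihood, signal-to-noise ratio, pairwise comparison, factor models}

\begin{abstract}
Gurdogan and Menz proved that quasi-maximum likelihood (QML) locates a break in the second moments of an arbitrary time series once the signal-to-noise ratio exceeds the product of a geometric factor and a condition number. We improve on both factors. The condition number disappears when signal and noise are measured on a relative scale. The geometric factor drops to one, on any prescribed compact range of break fractions, when candidates are compared in pairs with capped likelihood weights. This takes a linear number of comparisons and no trimming. For the original signal-to-noise ratio we find all continuous thresholds $s(\theta)$ that any estimator can attain: they are those with $s\ge1$ and $\inf_\theta\theta(1-\theta)s(\theta)>0$. We also prove a finite-sample error bound with the best possible constant, and show that the best threshold on $(\delta,1-\delta)$ for criteria of the classical two-block form is asymptotic to $\log(1/\delta)/\log\log(1/\delta)$. An application dates breaks in factor models with drifting loadings and errors of pervasive size.
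\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

When the volatilities and correlations of a system change abruptly, the periods on either side of the change are seldom stationary. Markets drift before a crisis and keep drifting after it. Dating the change then means telling one large jump from many smaller movements, and one would like to know how much larger the jump has to be.

Let $y_1,\dots,y_n\in\R^q$ have a break at $\tau=\lfloor\theta n\rfloor$, and let $\hS_{a:b}$ be the average of $y_ty_t^\top$ over $\lfloor an\rfloor<t\le\lfloor bn\rfloor$. The quasi-maximum-likelihood (QML) estimator of $\theta$ with ridge $\eps\ge0$ minimizes
\[
J_n(\nu)=\nu\log\det(\hS_{0:\nu}+\eps I_q)+(1-\nu)\log\det(\hS_{\nu:1}+\eps I_q).
\]

Single-break estimators have long been studied under inhomogeneous regimes. Chong~\cite{Chong} and Bai~\cite{Bai} showed that least squares selects one of several breaks, and that the choice depends on the lengths of the regimes as well as on the sizes of the jumps. Tayanagi and Kurozumi~\cite{TK} treat a reweighted objective. Chernoyarov, Kutoyants and Trifonov~\cite{CKT} give conditions for consistency when the signals before and after a jump are misspecified. Duan, Bai and Han~\cite{DBH} analyze the QML estimator in factor models. All of these works assume a stochastic model.

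Our starting point is the model-free theorem of Gurdogan and Menz~\cite[Theorem~23]{GM}. Let $\Db$ be the smallest asymptotic Frobenius distance between block moments on opposite sides of $\theta$, and $\Dw$ the largest one between block moments on the same side. They prove that the QML estimator is consistent if
\begin{equation}\label{eq:GM}
\frac{\Db}{\Dw}>\frac1{2\sqrt{\theta(1-\theta)}}\cdot\frac{M+\eps}{m+\eps},
\end{equation}
where $m$ and $M<\infty$ bound the spectra of the blocks. They also call $\theta$ \emph{dominant} if this signal-to-noise ratio (SNR) exceeds one, and show that at most one location is dominant. Both factors in~\eqref{eq:GM} are unbounded, so a wide gap separates the breakpoints that are well defined from those known to be recoverable. No ridge lowers the first factor for the minimizer of $J_n$ \cite[Proposition~24]{GM}. Whether the second factor is needed is left open there.

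We close this gap. The smallest and the largest remaining candidate are compared, the loser is discarded, and this is repeated until one candidate is left. Each comparison is a likelihood ratio in which the two outer blocks receive weight at most $h\in(0,1]$. For $h=1$ this procedure is exactly the QML estimator. Our main result, Theorem~\ref{thm:main}, proves consistency under
\begin{equation}\label{eq:new}
\frac{\sS}{\sN}>g_h(\theta):=\max\Biggl\{1,\sqrt{\frac{\bar h(1-\bar h)}{\theta(1-\theta)}}\Biggr\},\qquad \bar h:=\min\{h,\tfrac12\}.
\end{equation}
Here $\sS$ and $\sN$ are relative versions of signal and noise, with $\sS\ge\Db/(M+\eps)$ and $\sN\le\Dw/(m+\eps)$. The case $h=1$ therefore contains the theorem of~\cite{GM}, under a weaker hypothesis with no condition number. For $h<\frac12$ the geometric factor is strictly smaller at every $\theta\ne\frac12$, and it takes the optimal value one on $[h,1-h]$. We also settle the open point: in terms of $\Db/\Dw$, the product in~\eqref{eq:GM} is exact for the minimizer of $J_n$ when $q\ge2$ (Proposition~\ref{prop:sharp}).

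We then keep the original SNR and ask what an arbitrary estimator can do. Theorem~\ref{thm:char} gives a necessary and sufficient condition. In particular, one estimator, which needs no ridge and no knowledge of $m$ or $M$, recovers \emph{every} dominant breakpoint in $[h,1-h]$. Theorem~\ref{thm:rate} bounds its error at finite $n$ with the best constant. Theorem~\ref{thm:scan} shows that no objective function of $(\nu,\hS_{0:\nu},\hS_{\nu:1})$ can match it. The thresholds for $\Db/\Dw$ that hold uniformly over $\theta\in(\delta,1-\delta)$ compare as follows as $\delta\downarrow0$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Estimator & Sharp threshold\\
\hline
QML, ridge tuned to the series \cite{GM} & $\sim\frac12\delta^{-1/2}$\\
best two-block criterion (Theorem~\ref{thm:scan}) & $\sim\log(1/\delta)/\log\log(1/\delta)$\\
best estimator (Corollary~\ref{cor:threshold}) & $1$\\
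\hline
\end{tabular}
\end{center}

Several ingredients are borrowed. The framework, the decomposition into two Jensen gaps, the control of short windows and the use of three-level counterexamples come from~\cite{GM}. Building estimators from pairwise tests goes back to Le Cam~\cite{LeCam} and Birg\'e~\cite{Birge}. Mahalanabis and \v Stefankovi\v c~\cite{MS} used the schedule of always testing the two most distant survivors in density estimation. The scalar inequality behind Lemma~\ref{lem:gap} is a case of Bach's bounds for the logistic loss~\cite[Proposition~1]{Bach}.

Section~\ref{sec:abstract} defines the estimators and states the results. Section~\ref{sec:factor} treats factor models. All proofs are in Section~\ref{sec:proofs}.

\section*{Conventions and notation}
\begin{itemize}
\item A \emph{series} is a deterministic triangular array $y_t=y_{t,n}\in\R^q$, $1\le t\le n$. The dimension $q$ is fixed unless stated otherwise. Our counterexamples are such arrays, as is the one in~\cite[Proposition~24]{GM}.
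\item $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\mathbf e_1,\dots,\mathbf e_q$ the standard basis.
\item $P_k:=\sum_{t\le k}y_ty_t^\top$ and $\hS[j,k]:=(P_k-P_j)/(k-j)$ for integers $j<k$. Thus $\hS_{a:b}=\hS[\lfloor an\rfloor,\lfloor bn\rfloor]$.
\item An \emph{estimator} is any sequence of functions $\hat\theta_n$ of $(y_1,\dots,y_n)$. It is \emph{consistent} on a series if $\hat\theta_n\to\theta$.
\item The \emph{levels} of a piecewise constant scalar series are the successive values of $y_t^2$. Scalar examples are placed in $\R^q$ by multiplying with $\mathbf e_1$.
\end{itemize}

\section{Abstract framework for breakpoint detection by elimination}\label{sec:abstract}

Fix $\theta\in(0,1)$ and put $\tau=\lfloor\theta n\rfloor$. Together with a rival location $\nu\in[0,1]\setminus\{\theta\}$, the break cuts the sample into three blocks, with moments
\[
(A_\nu,B_\nu,C_\nu):=\begin{cases}(\hS_{0:\theta},\hS_{\theta:\nu},\hS_{\nu:1}),&\nu>\theta,\\ (\hS_{\theta:1},\hS_{\nu:\theta},\hS_{0:\nu}),&\nu<\theta.\end{cases}
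\]
The matrix $C_\nu$ is only defined for $0<\nu<1$. Note that $A_\nu\in\{B_0,B_1\}$.

\begin{defn}[Signal and noise, {\cite[Definition~5]{GM}}]
Set
\[
\Db:=\inf\liminf_n\|\hS_{a:b}-\hS_{a':b'}\|_F,\qquad
\Dw:=\sup\limsup_n\|\hS_{a:b}-\hS_{a':b'}\|_F.
\]
The infimum runs over nondegenerate intervals $[a,b]\subset[0,\theta]$ and $[a',b']\subset[\theta,1]$. The supremum runs over pairs of such intervals that both lie in $[0,\theta]$ or both lie in $[\theta,1]$. Further, $M:=\sup_\nu\limsup_n\|B_\nu\|$, and $m$ is the infimum of $\liminf_n\lambda_{\min}$ over all the blocks $B_\nu$ and $C_\nu$.
\end{defn}

\begin{assumption}\leavevmode
\begin{itemize}
\item[(B)] \textbf{Bounded blocks.} $\sup_{0\le a<b\le1}\limsup_n\|\hS_{a:b}\|_F<\infty$.
\item[(R)] \textbf{Ridge or trimming.} Either $\eps>0$ and the candidates are $1,\dots,n-1$; or $\eps=0$, $m>0$, and the candidates are the integers in $[\delta n,(1-\delta)n]$ for some $0<\delta<\min\{\theta,1-\theta\}$.
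\end{itemize}
\end{assumption}

Both assumptions hold in the setting of~\cite[Theorem~23]{GM}. For (B), note that $M$ and $\Dw$ are finite there. A block inside a regime is asymptotically within $\Dw$ of $B_0$ or $B_1$, and any other block is a convex combination of two such blocks.

\begin{defn}[Elimination estimator]
A \emph{duel} is a real function $T_n(k,l)$ of two candidates $k<l$, extended antisymmetrically. We say that $k$ \emph{beats} $l$ if $T_n(k,l)>0$. As long as two or more candidates remain, compare the smallest with the largest and remove the loser. In a tie, remove either one. The survivor is denoted by $\hat\tau_n$, and $\hat\theta_n:=\hat\tau_n/n$.
\end{defn}

Fewer than $n$ duels are needed. Each duel below uses only $P_k$, $P_l$ and $P_n$, so the cost has the same order as that of minimizing $J_n$.

\begin{defn}[Capped QML duel]\label{def:duel}
Let $h\in(0,1]$. For $k<l$ put
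\begin{gather*}
X=\hS[0,k]+\eps I_q,\qquad Y=\hS[k,l]+\eps I_q,\qquad Z=\hS[l,n]+\eps I_q,\\
u=\min\{k/n,h\},\qquad v=(l-k)/n,\qquad w=\min\{1-l/n,h\}.
\end{gather*}
Define $T_n^h(k,l):=\Psi_{u,v}(X,Y)-\Psi_{w,v}(Z,Y)$, where
\[
\Psi_{u,v}(X,Y):=(u+v)\log\det\frac{uX+vY}{u+v}-u\log\det X .
\]
\end{defn}

Under (R), the matrices $X$ and $Z$ are positive definite for all candidates once $n$ is large. For $\eps=0$ this is because they dominate positive multiples of $C_\delta$ and $C_{1-\delta}$. For $h=1$ the cap is inactive, and
\begin{equation}\label{eq:h1}
T_n^1(k,l)=J_n(l/n)-J_n(k/n).
\end{equation}
The possible survivors are then precisely the minimizers of $J_n$.

\begin{defn}[Relative signal and noise]
Let $\psi(x)=e^x-1-x$. For $X,Y\succ0$ let $e^{x_1},\dots,e^{x_q}$ be the eigenvalues of $Y^{-1}X$, and put
\[
d_\pm(X,Y):=\Bigl(2\sum_{i=1}^q\psi(\pm|x_i|)\Bigr)^{1/2}.
\]
Define
\begin{align*}
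\sS&:=\inf_{\nu\in[0,1]\setminus\{\theta\}}\liminf_n\,d_-(A_\nu+\eps I_q,B_\nu+\eps I_q),\\
\sN&:=\sup_{\nu\in(0,1)\setminus\{\theta\}}\limsup_n\,d_+(C_\nu+\eps I_q,B_\nu+\eps I_q).
\end{align*}
\end{defn}

Both numbers are finite under (B) and (R). For nearby matrices, $d_+$ and $d_-$ agree to first order with the affine-invariant distance $(\sum_ix_i^2)^{1/2}$. We can now state the main result, with $g_h$ as in~\eqref{eq:new}.

\begin{theorem}[Consistency of capped QML]\label{thm:main}
Assume \textup{(B)} and \textup{(R)}, and let $h\in(0,1]$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\sS>\sN$, there is $c>0$ such that, for all $\nu$ near $\theta$,
\begin{equation}\label{eq:cusp}
\liminf_n T_n^h(\tau,\lfloor\nu n\rfloor)\ge c\,|\nu-\theta|.
\end{equation}
\item If $\sS>g_h(\theta)\sN$, then~\eqref{eq:cusp} holds for all $\nu\in(0,1)$ with
\[
c=\tfrac12\min\{\theta,1-\theta,h\}\bigl(\sS^2-g_h(\theta)^2\sN^2\bigr),
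\]
and the elimination estimator based on $T_n^h$ is consistent, however ties are broken.
\item One always has $\sS\ge\Db/(M+\eps)$ and $\sN\le\Dw/(m+\eps)$. In particular, \textup{(ii)} applies if
\[
\Db>g_h(\theta)\,\frac{M+\eps}{m+\eps}\,\Dw .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By~\eqref{eq:h1} and (iii), the case $h=1$ implies both parts of~\cite[Theorem~23]{GM}. The gain is already unbounded in this case. For $\eps=0$, the numbers $\sS$ and $\sN$ are unchanged by every invertible linear transformation of the data, as is the estimator. For $q\ge2$ such a transformation can make $M/m$ arbitrarily large.
\end{remark}

\begin{proposition}[Sharpness]\label{prop:sharp}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item Let $q\ge2$, $\theta\in(0,1)$, $0\le m<M$, $\eps\ge0$ with $m+\eps>0$, and $0<s<g_1(\theta)$. There is a series satisfying \textup{(B)}, with these values of $m$ and $M$, with
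$\Db/\Dw=s\frac{M+\eps}{m+\eps}$ and with $\sS/\sN$ arbitrarily close to $s$, on which the minimizer of $J_n$ is inconsistent.
\item Let $s<1$ and $\theta\neq\theta'$. No estimator is consistent at both locations under \textup{(B)}, \textup{(R)} and $\sS>s\sN$.
\end{enumerate}
\end{proposition}

We return to the absolute quantities $\Db$ and $\Dw$, and now admit all estimators.

\begin{defn}[Attainable tolerances]
A \emph{tolerance} is a continuous function $f:(0,1)\times[0,\infty)\to[0,\infty)$ such that $f(\nu,r)$ is nondecreasing in $r$ and positive for $r>0$. It is \emph{attainable} if a single estimator is consistent for every $\theta\in(0,1)$ and every series satisfying (B) and
\begin{equation}\label{eq:tol}
\Dw<f(\theta,\Db).
\end{equation}
The duel associated with $f$, on the candidates $1,\dots,n-1$, is
\[
U_n^f(k,l):=f\Bigl(\frac kn,\bigl\|\hS[0,k]-\hS[k,l]\bigr\|_F\Bigr)-f\Bigl(\frac ln,\bigl\|\hS[l,n]-\hS[k,l]\bigr\|_F\Bigr).
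\]
\end{defn}

\begin{theorem}[Characterization of attainable tolerances]\label{thm:char}
A tolerance $f$ is attainable if and only if
\begin{itemize}
\item[\textup{(T1)}] $f(\nu,r)\le r$ for all $\nu$ and $r$, and
\item[\textup{(T2)}] $f(\nu_j,r_j)\to0$ whenever $\nu_j(1-\nu_j)r_j\to0$.
\end{itemize}
In that case the elimination estimator based on $U_n^f$ attains it. Its consistency persists if $q$ depends on $n$, and if the operator norm replaces the Frobenius norm in \textup{(B)}, $\Db$, $\Dw$ and $U_n^f$.
\end{theorem}

The main example, for $0<h<\frac12$, is
\[
f_h(\nu,r):=\omega_h(\nu)\,r,\qquad\omega_h(\nu):=\min\{1,\nu/h,(1-\nu)/h\}.
\]

\begin{corollary}[Optimal thresholds]\label{cor:threshold}
Let $s:(0,1)\to(0,\infty)$ be continuous. Some estimator is consistent for all $\theta$ and all series with \textup{(B)} and $\Db>s(\theta)\Dw$ if and only if
\[
s\ge1\qquad\text{and}\qquad\inf_{0<\theta<1}\theta(1-\theta)s(\theta)>0 .
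\]
Under \textup{(B)}, elimination with $f_h$ recovers every dominant breakpoint in $[h,1-h]$.
\end{corollary}

\begin{remark}
The constant threshold $s\equiv1$ is not attainable on all of $(0,1)$, so a parameter such as $h$ is unavoidable. The threshold $s=g_1$ is not attainable either. By~\cite[Remark~17]{GM}, each series above that threshold admits a ridge for which QML is consistent. Corollary~\ref{cor:threshold} shows that no data-driven choice of the ridge works for all of them. This is compatible with Theorem~\ref{thm:main}, because $d_-$ grows much more slowly than linearly in the size of a jump.
\end{remark}

Asymptotic hypotheses alone yield no rate~\cite[Remark~22]{GM}. The following pathwise condition does.

\begin{defn}
Fix $\alpha\in[0,1)$, and let $\db>\dw\ge0$ and $\rho\ge0$. A sample $y_1,\dots,y_n$ has a \emph{$(\db,\dw,\rho)$-break at the integer $\tau$} if there are matrices $\Gamma_1,\dots,\Gamma_n\succeq0$ with two properties. First, their averages over two integer intervals have Frobenius distance at least $\db$ if the intervals lie in different regimes $\{t\le\tau\}$ and $\{t>\tau\}$, and at most $\dw$ if they lie in the same one. Second,
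\[
\Bigl\|\sum_{j<t\le k}(y_ty_t^\top-\Gamma_t)\Bigr\|_F\le\rho\,(k-j)^\alpha
\]
whenever $j<k$ and one of $j,k$ belongs to $\{0,\tau,n\}$.
\end{defn}

\begin{theorem}[Finite-sample localization]\label{thm:rate}
Let $0<h<\frac12$, and consider samples with a $(\db,\dw,\rho)$-break at some $\tau\in[hn,(1-h)n]$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Whenever the denominator is positive, elimination with $f_h$ satisfies
\begin{equation}\label{eq:rate}
|\hat\tau_n-\tau|^{1-\alpha}\le\frac{2\rho}{\db-\dw-2\rho(hn)^{\alpha-1}} .
\end{equation}
\item For $c<2$ and large $n$, no estimator satisfies~\eqref{eq:rate} with numerator $c\rho$ for all $(\db,\dw,\rho)$.
\item For fixed $(\db,\dw,\rho)$ and large $n$, even an estimator that knows these numbers has worst-case error at least $\frac12\bigl\lfloor(2\rho/(\db-\dw))^{1/(1-\alpha)}\bigr\rfloor$.
\end{enumerate}
\end{theorem}

\begin{remark}
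The estimator in (i) uses none of $\alpha,\db,\dw,\rho$. Suppose that the $y_t$ are independent, that $\mathbb E|y_t|^4\le K$, and that $\Gamma_t=\mathbb Ey_ty_t^\top$ has the first property above. Take $\alpha=\frac34$. Doob's inequality on dyadic ranges of $k-j$ shows that the least admissible $\rho$ has $\mathbb E\rho^2\le32K\sum_{i\ge0}2^{-i/2}$. Hence $\hat\tau_n-\tau=O_p(1)$ for any fixed $\db>\dw$, although neither regime need be stationary.
\end{remark}

Our last abstract result explains why we did not simply look for a better objective function. A \emph{two-block criterion} is any sequence of functions $\Phi_n(k,\hS[0,k],\hS[k,n])\in[-\infty,\infty]$, to be minimized over $1\le k\le n-1$. No regularity is assumed. The class contains QML with any ridge depending on $n$, $k$ and the two blocks, and all weighted CUSUM statistics, trimmed or not. It does not contain moving-window statistics.

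For $0<\delta<\frac12$, let $s^*(\delta)$ be the infimum of all $s\ge1$ with the following property: for some two-block criterion, every sequence of minimizers is consistent whenever (B) holds, $\theta\in(\delta,1-\delta)$ and $\Db>s\Dw$.

\begin{theorem}[The threshold of two-block criteria]\label{thm:scan}
For every $\delta\in(0,\frac12)$ one has $s^*(\delta)>1$. As $\delta\downarrow0$,
\[
s^*(\delta)=(1+o(1))\frac{\log(1/\delta)}{\log\log(1/\delta)} .
\]
\end{theorem}

\subsection{Proof heuristic and the role of the cap $h$}
Two candidates disagree only about the block between them, so their duel should attach that block to the outer block it resembles more. For nearby matrices,
\[
T_n^h(k,l)\approx\frac v2\Bigl(\frac u{u+v}\,d_\pm(X,Y)^2-\frac w{w+v}\,d_\pm(Z,Y)^2\Bigr).
\]
Without a cap, the distance to the shorter outer block is discounted more heavily. This imbalance is the geometric factor in~\eqref{eq:GM}. With a cap, a break in $[h,1-h]$ always has $u=h\ge w$ against a rival on its right, and similarly on its left. The comparisons then need not be transitive, but elimination only requires the true break to win its own duels. Candidates near $0$ and $1$ are still discounted, which protects against a few extreme observations at the ends of the sample.

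\section{Breakpoint detection in factor models}\label{sec:factor}

Theorem~\ref{thm:char} allows the dimension to grow, so it applies to a large panel without a preliminary projection. Let
\[
x_t=\Lambda_tF_t+e_t\in\R^p,\qquad p=p_n,
\]
where the loadings $\Lambda_t$, the factors $F_t$ and their number are arbitrary. Write $S_{a:b}$ and $E_{a:b}$ for the block second moments of $\Lambda_tF_t$ and of $e_t$, and set
\[
\sigma^2:=\sup_{a<b}\limsup_n\frac{\|S_{a:b}\|}p,\qquad\eta^2:=\sup_{a<b}\limsup_n\frac{\|E_{a:b}\|}p .
\]
Let $\Db^{\rm sig}$ and $\Dw^{\rm sig}$ be the signal and noise of the series $p^{-1/2}\Lambda_tF_t$, computed in the operator norm.

\begin{corollary}\label{cor:factor}
Suppose that $\sigma,\eta<\infty$ and that, with $\beta:=4\sigma\eta+\eta^2$,
\[
\omega_h(\theta)\bigl(\Db^{\rm sig}-\beta\bigr)>\Dw^{\rm sig}+\beta .
\]
Then elimination with $f_h$ and the operator norm, applied to $y_t=p^{-1/2}x_t$, is consistent.
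\end{corollary}

In the pervasive factor model of~\cite[Corollary~32]{GM} one has $\sigma<\infty$, $\eta=0$ and $\Dw^{\rm sig}=0<\Db^{\rm sig}$. (The ranks are bounded there, so the choice of norm is immaterial.) Our condition then holds for every $\theta$, and no working rank has to be chosen. Corollary~\ref{cor:factor} also admits loadings that drift within the regimes, and it gives an explicit budget for errors of order $p$; compare~\cite[Remark~33]{GM}.

\section{Proofs}\label{sec:proofs}

All duels are symmetric under reversal of time. We therefore write the arguments for rivals to the right of the break.

\subsection{Auxiliary results}

\begin{lem}[Elimination]\label{lem:elim}
If $\tau$ is a candidate and beats every candidate $l$ with $|l-\tau|>L\ge0$, then $|\hat\tau_n-\tau|\le L$. In particular, $\hat\theta_n\to\theta$ provided that $\liminf T_n(\tau,l_n)>0$ along every subsequence of candidates $l_n$ with $l_n/n\to\nu\in[0,1]\setminus\{\theta\}$.
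\end{lem}

\begin{proof}
Suppose that $\tau$ is removed in a duel with $l$. It did not beat $l$, so $|l-\tau|\le L$. All remaining candidates lie between $\tau$ and $l$, and hence so does the survivor.

If $\hat\theta_n\not\to\theta$, there are thus $\eta>0$ and, for infinitely many $n$, candidates $l_n$ with $|l_n-\tau|>\eta n$ and $T_n(\tau,l_n)\le0$. A subsequence along which $l_n/n$ converges violates the stated condition.
\end{proof}

The next lemma is a dimension-free form of~\cite[Lemma~38]{GM}.

\begin{lem}[Moving endpoints]\label{lem:move}
Let $\|\cdot\|_*$ be the Frobenius or the operator norm, assume \textup{(B)} in this norm, and allow $q=q_n$. Along any subsequence with $k_n/n\to b\in[0,1]$ one has $\|P_{k_n}-P_{\lfloor bn\rfloor}\|_*=o(n)$. If also $j_n/n\to a<b$, then $\|\hS[j_n,k_n]-\hS_{a:b}\|_*\to0$.
\end{lem}

\begin{proof}
Let $K$ be the supremum in (B), and let $\eta>0$. Up to sign, $P_{k_n}-P_{\lfloor bn\rfloor}$ is positive semidefinite. For large $n$ it is dominated by the sum of $y_ty_t^\top$ over the block $[b-\eta,b+\eta]\cap[0,1]$. Both norms are monotone on positive semidefinite matrices, so its norm is at most $(2\eta K+o(1))n$. Letting $\eta\downarrow0$ proves the first claim.

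For the second claim, the numerators and the denominators of the two averages differ by $o(n)$. The numerators are $O(n)$ and the denominators are $(b-a+o(1))n$.
\end{proof}

For $X,Y\succ0$ define the Jensen gap $G_{u,v}(X,Y):=\Psi_{u,v}(X,Y)-v\log\det Y$.

\begin{lem}[Relative bounds on the Jensen gap]\label{lem:gap}
For $u,v>0$,
\[
\frac{uv}{2(u+v)}\,d_-(X,Y)^2\le G_{u,v}(X,Y)\le\frac{uv}{2(u+v)}\,d_+(X,Y)^2 .
\]
\end{lem}

\begin{proof}
Put $\lambda=u/(u+v)$ and $\phi(x)=\log(1-\lambda+\lambda e^x)-\lambda x$. Diagonalizing $Y^{-1/2}XY^{-1/2}$ gives $G_{u,v}(X,Y)=(u+v)\sum_i\phi(x_i)$. We have $\phi(0)=\phi'(0)=0$ and
\[
\phi''(x)=\frac{\lambda(1-\lambda)e^x}{(1-\lambda+\lambda e^x)^2}.
\]
Since $1-\lambda+\lambda e^x$ lies between $1$ and $e^x$, the ratio $\phi''(x)/(\lambda(1-\lambda))$ lies between $e^{-|x|}$ and $e^{|x|}$. Integrating twice gives $\psi(-|x|)\le\phi(x)/(\lambda(1-\lambda))\le\psi(|x|)$. Now sum over $i$.
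\end{proof}

\begin{lem}[Comparison with the Frobenius norm]\label{lem:comp}
If the spectra of $X$ and $Y$ lie in $[\mu_-,\mu_+]\subset(0,\infty)$, then $d_-(X,Y)\ge\|X-Y\|_F/\mu_+$ and $d_+(X,Y)\le\|X-Y\|_F/\mu_-$.
\end{lem}

\begin{proof}
We use Ostrowski's theorem~\cite[Theorem~4.5.9]{HJ}: for symmetric $D$ and invertible $R$, the ordered eigenvalues satisfy $\lambda_i(RDR^\top)=c_i\lambda_i(D)$ with $\lambda_{\min}(RR^\top)\le c_i\le\lambda_{\max}(RR^\top)$.

Take $D=X-Y$ and order the $x_i$ in the same way. The ordered eigenvalues of $Y^{-1/2}DY^{-1/2}$ are $e^{x_i}-1$, and those of $X^{-1/2}DX^{-1/2}$ are $1-e^{-x_i}$. The moduli of these two numbers are $e^{|x_i|}-1$ and $1-e^{-|x_i|}$, in some order. Hence
\[
|\lambda_i(D)|/\mu_+\le1-e^{-|x_i|},\qquad e^{|x_i|}-1\le|\lambda_i(D)|/\mu_- .
\]
For $x\ge0$, comparing derivatives shows that $(1-e^{-x})^2\le2\psi(-x)$ and $2\psi(x)\le(e^x-1)^2$. Squaring and summing over $i$ finishes the proof.
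\end{proof}

\begin{lem}[Capped weights]\label{lem:weights}
Let $\theta<\nu\le1$, $u=\min\{\theta,h\}$, $v=\nu-\theta$ and $w=\min\{1-\nu,h\}$. Then
\[
\frac w{w+v}\le g_h(\theta)^2\frac u{u+v}.
\]
\end{lem}

\begin{proof}
If $w\le u$, this follows from $g_h\ge1$. Otherwise $u<w\le h$, so $u=\theta$. The ratio $\frac{w(u+v)}{u(w+v)}$ is then increasing in $v$, and $v\le1-\theta-w$. The ratio is therefore at most $\frac{w(1-w)}{\theta(1-\theta)}$. Finally, $w\le h$ gives $w(1-w)\le\bar h(1-\bar h)$.
\end{proof}

\subsection{Proof of the main results}

\subsubsection{Proof of Theorem~\ref{thm:main}}
Let $l_n/n\to\nu\in(\theta,1]$ along a subsequence. By (R), the value $\nu=1$ has to be considered only if $\eps>0$. Let $X_n,Y_n,Z_n,u_n,v_n,w_n$ be the objects of Definition~\ref{def:duel} for the pair $(\tau,l_n)$. The weights converge to the numbers $u,v,w$ of Lemma~\ref{lem:weights}. We claim that
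\begin{equation}\label{eq:key}
\liminf T_n^h(\tau,l_n)\ge\frac v2\Bigl(\frac u{u+v}\sS^2-\frac w{w+v}\sN^2\Bigr).
\end{equation}

We have $X_n=A_\nu+\eps I_q$, and Lemma~\ref{lem:move} gives $Y_n=B_\nu+\eps I_q+o(1)$. By (B) and (R) these matrices eventually stay in a compact set of positive definite matrices, on which $d_\pm$ are uniformly continuous. For large $n$ we may thus write
\[
T_n^h(\tau,l_n)=G_{u_n,v_n}(X_n,Y_n)-G_{w_n,v_n}(Z_n,Y_n).
\]
By Lemma~\ref{lem:gap}, the lower limit of the first gap is at least $\frac{uv}{2(u+v)}\sS^2$. If $\nu<1$, then $Z_n=C_\nu+\eps I_q+o(1)$, and in the same way the upper limit of the second gap is at most $\frac{wv}{2(w+v)}\sN^2$.

If $\nu=1$, then $w=0$. We bound the concave function $\log\det$ by its tangent at $Y_n$ and use $Y_n,Z_n\succeq\eps I_q$:
\begin{align*}
G_{w_n,v_n}(Z_n,Y_n)&\le w_n\bigl(\Tr(Y_n^{-1}Z_n)-q+\log\det Y_n-\log\det Z_n\bigr)\\
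&\le\eps^{-1}w_n\Tr Z_n+w_n(\log\det Y_n-q\log\eps).
\end{align*}
This tends to zero, because $w_n\Tr Z_n\le n^{-1}\Tr(P_n-P_{l_n})+q\eps w_n\to0$ by Lemma~\ref{lem:move}. The claim~\eqref{eq:key} follows.

\smallskip\noindent\emph{Argument for (i).}
Take $l_n=\lfloor\nu n\rfloor$. We have $w/(w+v)\le1$, and $u/(u+v)\to1$ as $\nu\to\theta$. So~\eqref{eq:cusp} holds near $\theta$ with $c=(\sS^2-\sN^2)/4$.

\smallskip\noindent\emph{Argument for (ii).}
By Lemma~\ref{lem:weights} and $u+v\le1$, the right side of~\eqref{eq:key} is at least $\frac{uv}2(\sS^2-g_h(\theta)^2\sN^2)$. For rivals on the left the same holds with $u=\min\{1-\theta,h\}$. This proves~\eqref{eq:cusp}, and Lemma~\ref{lem:elim} gives consistency.

\smallskip\noindent\emph{Argument for (iii).}
Apply Lemma~\ref{lem:comp} to the pairs that define $\sS$ and $\sN$. The blocks $A_\nu,B_\nu$ lie in different regimes, and their norms have upper limit at most $M$. The blocks $B_\nu,C_\nu$ lie in the same regime, and their smallest eigenvalues have lower limit at least $m$. \qed

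\subsubsection{Proof of Proposition~\ref{prop:sharp}}
\emph{Argument for (i).}
By symmetry let $\theta\le\frac12$. Choose $\nu>\frac12$ so close to $\frac12$ that $s^2\theta(1-\theta)<\nu(1-\nu)$, and that $\nu<1-\delta$ in the trimmed case. For small $\eta>0$ put
\[
B=\operatorname{diag}(M,m,\dots,m),\quad A=B-\eta s(M+\eps)\mathbf e_1\mathbf e_1^\top,\quad C=B+\eta(m+\eps)\mathbf e_2\mathbf e_2^\top .
\]
Let $\Gamma_t$ equal $A$, $B$, $C$ on the three segments cut out by $\theta$ and $\nu$. Set $y_t=\sqrt{q(\Gamma_t)_{ii}}\,\mathbf e_i$, where $i\equiv t\pmod q$. The block moments converge to the corresponding averages of $A,B,C$.

For small $\eta$ the spectral constants are $m$ and $M$. Since $A-B$ and $C-B$ are orthogonal, $\Db=\eta s(M+\eps)$ and $\Dw=\eta(m+\eps)$. All the limits are diagonal, and we read off $\sS=\eta s(1+o(1))$ and $\sN=\eta(1+o(1))$ as $\eta\downarrow0$. Write $J_\infty=\lim_nJ_n$. By~\eqref{eq:h1} and Lemma~\ref{lem:gap},
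\[
J_\infty(\nu)-J_\infty(\theta)=\frac{\eta^2(\nu-\theta)}2\Bigl(\frac\theta\nu s^2-\frac{1-\nu}{1-\theta}+o(1)\Bigr),
\]
which is negative for small $\eta$. If minimizers converged to $\theta$, Lemma~\ref{lem:move} would give $J_\infty(\theta)\le J_\infty(\nu)$, a contradiction.

\smallskip\noindent\emph{Argument for (ii).}
Take the levels $1+2r$, $1+r$, $1$ with changes at $\theta$ and $\theta'$. At either location, both $\sS$ and $\sN$ equal $(1+o(1))r/(1+\eps)$ as $r\downarrow0$. For small $r$ the estimator would have to converge to both locations. \qed

\subsubsection{Proof of Theorem~\ref{thm:char} and Corollary~\ref{cor:threshold}}
\emph{Sufficiency.}
We work in either norm and allow $q=q_n$. Assume (T1), (T2), (B) and~\eqref{eq:tol}. Let $l_n/n\to\nu\in(\theta,1]$ along a subsequence, and put
\[
r_n=\|\hS[0,\tau]-\hS[\tau,l_n]\|_*,\qquad r_n'=\|\hS[l_n,n]-\hS[\tau,l_n]\|_* .
\]
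Lemma~\ref{lem:move} gives $\liminf r_n\ge\Db$. Since $f$ is continuous and monotone,
\[
\liminf f(\tau/n,r_n)\ge f(\theta,\Db)>\Dw .
\]
If $\nu<1$, then (T1) and Lemma~\ref{lem:move} give $\limsup f(l_n/n,r_n')\le\limsup r_n'\le\Dw$. If $\nu=1$, the same lemma gives
\[
(1-l_n/n)\,r_n'\le n^{-1}\|P_n-P_{l_n}\|_*+(1-l_n/n)\|\hS[\tau,l_n]\|_*\to0,
\]
so $f(l_n/n,r_n')\to0$ by (T2). In both cases $\liminf U_n^f(\tau,l_n)>0$, and Lemma~\ref{lem:elim} applies.

\smallskip\noindent\emph{Necessity of \textup{(T1)}.}
If (T1) fails, continuity gives $r>0$ and $\theta<\theta'$ with $f(\theta,r)>r$ and $f(\theta',r)>r$. The series with levels $1+2r$, $1+r$, $1$ and changes at $\theta,\theta'$ has $\Db=\Dw=r$ at both locations. It satisfies~\eqref{eq:tol} at both, and no estimator converges to both.

\smallskip\noindent\emph{Necessity of \textup{(T2)}.}
Let $\hat\theta_n$ attain $f$. Suppose that $\nu_j(1-\nu_j)r_j\to0$ while $f(\nu_j,r_j)>K>0$ for all $j$. By (T1), $r_j>K$, so $\nu_j(1-\nu_j)\to0$. After passing to a subsequence we may assume, by symmetry, that $\nu_j<\frac18$ and $\nu_j\to0$. Then $\nu_jr_j\to0$.

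Let $y^{(j)}$ have levels $1+K+r_j$, $1+K$, $1$ with changes at $\nu_j$ and $\frac12$. At $\nu_j$ it has $\Db=r_j$ and $\Dw=K$, so~\eqref{eq:tol} holds there. Hence there are $n_1<n_2<\cdots$ such that $\hat\theta_n(y^{(j)})<\frac14$ for all $n\ge n_j$.

Define a series $y$ by taking its $n$th row from $y^{(j)}$ when $n_j\le n<n_{j+1}$. Then $\hat\theta_n(y)<\frac14$ for all large $n$. On the other hand, the partial sums of $y_t^2$ differ by at most $\nu_jr_jn=o(n)$ from those of the series with the two levels $1+K$, $1$ and a change at $\frac12$. So $y$ satisfies (B), and at $\theta=\frac12$ it has $\Dw=0<f(\frac12,K)=f(\frac12,\Db)$. This forces $\hat\theta_n(y)\to\frac12$, a contradiction.

\smallskip\noindent\emph{The corollary.}
Take $f(\nu,r)=r/s(\nu)$. Then (T1) says $s\ge1$. If $\nu(1-\nu)s(\nu)\ge c>0$ for all $\nu$, then $f(\nu,r)\le\nu(1-\nu)r/c$, which gives (T2). If $\nu_j(1-\nu_j)s(\nu_j)\to0$, then $r_j=s(\nu_j)$ violates (T2). The last assertion is the case $s=1/\omega_h$. \qed

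\subsubsection{Proof of Theorem~\ref{thm:rate}}
\emph{Argument for (i).}
Let $l>\tau$. Since $\omega_h(\tau/n)=1$ and $\tau\ge hn$, the first term of $U_n^{f_h}(\tau,l)$ is at least
\[
\db-\rho(hn)^{\alpha-1}-\rho(l-\tau)^{\alpha-1}.
\]
The second term is at most
\[
\dw+\rho(l-\tau)^{\alpha-1}+\rho\,\omega_h(l/n)(n-l)^{\alpha-1}.
\]
With $x=(n-l)/(hn)$ we have $\omega_h(l/n)\le\min\{1,x\}\le x^{1-\alpha}$. The last summand is thus at most $\rho(hn)^{\alpha-1}$. So $\tau$ beats $l$ as soon as $(l-\tau)^{1-\alpha}$ exceeds the right side of~\eqref{eq:rate}. Now apply Lemma~\ref{lem:elim}.

\smallskip
For the lower bounds, let $L\ge1$ be an integer and let $\tau$ and $\tau+L$ lie in $[hn,(1-h)n]$. If $y_t^2-\Gamma_t$ has modulus $a$ for $\tau<t\le\tau+L$ and vanishes elsewhere, then $\rho=aL^{1-\alpha}$ is admissible. This is because $\min\{L,k-j\}\le L^{1-\alpha}(k-j)^\alpha$.

\smallskip\noindent\emph{Argument for (ii).}
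Fix any $L$, and choose $\eta>0$ with $c(1+\eta)<2+\eta$. Take the levels $3+\eta$, $2$, $1$ with changes after $\tau$ and $\tau+L$. With $\Gamma_t=y_t^2$, this sample has a $(1+\eta,1,0)$-break at $\tau$. The proposed bound forces $\hat\tau_n=\tau$.

With $\Gamma_t=3+\eta$ for $t\le\tau+L$ and $\Gamma_t=1$ afterwards, the same sample has a $(2+\eta,0,(1+\eta)L^{1-\alpha})$-break at $\tau+L$. The proposed bound now reads
\[
L^{1-\alpha}\le\frac{c(1+\eta)L^{1-\alpha}}{2+\eta-o(1)},
\]
which is false for large $n$.

\smallskip\noindent\emph{Argument for (iii).}
Let $L=\lfloor(2\rho/(\db-\dw))^{1/(1-\alpha)}\rfloor$, which we may assume to be positive. Take the levels $1+\db+\dw$, $1+\frac12(\db+\dw)$, $1$ with changes after $\tau$ and $\tau+L$. Replacing the middle level by $1+\dw$ exhibits a $(\db,\dw,\rho)$-break at $\tau$. Replacing it by $1+\db$ exhibits one at $\tau+L$. Any estimate is at distance at least $L/2$ from one of these two points. \qed

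\subsubsection{Proof of Theorem~\ref{thm:scan}}
Both bounds use the following identity. Let $0<t<t'<1$, and put $\lambda=(1-t')/(1-t)$ and $\mu=t/t'$. Suppose that the three segments cut out by $t,t'$ have averages $A,B,C$, and write $r=A-B$ and $r'=B-C$. Then the left average minus the right average equals
\begin{equation}\label{eq:contrast}
\xi=r+\lambda r'\quad\text{at }t,\qquad\xi'=\mu r+r'\quad\text{at }t'.
\end{equation}

\smallskip\noindent\emph{Upper bound.}
Let $2\le s\le1/\delta$ satisfy $(s/2)^s\ge1/\delta$, and put $\beta=1/s$. We use a weighted CUSUM statistic from the family in~\cite{BD}, namely
\[
\Phi_n=-\bigl(\tfrac kn(1-\tfrac kn)\bigr)^\beta\bigl\|\hS[0,k]-\hS[k,n]\bigr\|_F\quad\text{for }\delta\le\tfrac kn\le1-\delta,
\]
and $\Phi_n=+\infty$ otherwise. Assume $\Db>s\Dw$, and suppose that the minimizing fractions converge along a subsequence to some $\nu\in(\theta,1-\delta]$. Pass to a further subsequence on which $A_\nu,B_\nu,C_\nu$ converge. Apply~\eqref{eq:contrast} to the limits, with $t=\theta$ and $t'=\nu$.

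Minimality and Lemma~\ref{lem:move} give $\|\xi\|_F\le(\lambda/\mu)^\beta\|\xi'\|_F$. Moreover $\xi'=\mu\xi+(1-\lambda\mu)r'$, and $\|r'\|_F\le\Dw<\beta\Db\le\beta\|\xi\|_F$. Therefore
\[
1<F(\lambda,\mu):=(\lambda/\mu)^\beta\bigl(\mu+\beta(1-\lambda\mu)\bigr).
\]
The derivative $\partial_\lambda F$ has the sign of $\mu(1-\lambda)+\beta(1-\lambda\mu)>0$, so
\[
F(\lambda,\mu)\le F(1,\mu)=(1-\beta)\mu^{1-\beta}+\beta\mu^{-\beta}.
\]
The right side is convex in $\log\mu$. It equals $1$ at $\mu=1$, and at $\mu=\delta$ it is at most $(\delta+\beta)\delta^{-\beta}\le2\beta\delta^{-\beta}\le1$. Since $\delta<\mu<1$, we get $F(\lambda,\mu)\le1$, a contradiction. Thus $s^*(\delta)\le s$. For fixed $\eta>0$ and small $\delta$, the value $s=(1+\eta)\log(1/\delta)/\log\log(1/\delta)$ is admissible.

\smallskip\noindent\emph{Lower bound.}
For $\sigma\ge1$ and $t_0\in(\delta,\frac12)$ put
\[
R:=(2t_0)^{-1/(1+\sigma)}(2-2t_0)^{-\sigma/(1+\sigma)} .
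\]
Note that $2t_0R=(t_0/(1-t_0))^{\sigma/(1+\sigma)}<1$. We show below that $s^*(\delta)\ge\sigma$ whenever
\begin{equation}\label{eq:close}
R-\frac1{2-2t_0}>\sigma(1-2t_0R).
\end{equation}

This implies the remaining assertions. For $\sigma=1$, condition~\eqref{eq:close} reads $(1+2t_0)\sqrt{1-t_0}>(3-2t_0)\sqrt{t_0}$, which is equivalent to $(1-2t_0)^3>0$. By continuity it also holds for some $\sigma>1$. Next, $R>\frac12(2t_0)^{-1/(1+\sigma)}$. So if $(2\sigma+2)^{\sigma+1}\le1/(2t_0)$, then $R>\sigma+1$ and~\eqref{eq:close} holds. For fixed $\eta\in(0,1)$ and small $\delta$, this allows $t_0=2\delta$ and $\sigma=(1-\eta)\log(1/\delta)/\log\log(1/\delta)$.

Now assume~\eqref{eq:close}, and suppose that a criterion $\Phi_n$ is consistent at some threshold $s\in[1,\sigma)$. It suffices to use scalar data.

\smallskip\noindent\emph{Step 1: a dominance relation.}
Consider points $p=(t,\xi)$ and $p'=(t',\xi')$ of $(\delta,1-\delta)\times(0,\infty)$ with $t<t'$. Solving~\eqref{eq:contrast} gives
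\[
r=\frac{\xi-\lambda\xi'}{1-\lambda\mu},\qquad r'=\frac{\xi'-\mu\xi}{1-\lambda\mu}.
\]
Write $p\rhd p'$ if $r>sr'>0$, and $p'\rhd p$ if $r'>sr>0$. These are open conditions. In either case, consider a positive step function with downward jumps $r$ at $t$ and $r'$ at $t'$. At the time of the dominating point, $\Db$ is the larger jump and $\Dw$ is the smaller one, so $\Db>s\Dw$.

\smallskip\noindent\emph{Step 2: the relation has a cycle.}
Take equally spaced times $t_0<\dots<t_N=\frac12$. Define $p_i=(t_i,\xi_i)$ by $\xi_0=1$ and
\[
\frac{\xi_{i+1}}{\xi_i}=\frac{\sigma+t_i/t_{i+1}}{1+\sigma(1-t_{i+1})/(1-t_i)} .
\]
By~\eqref{eq:contrast}, consecutive points have $r'=\sigma r>0$, so $p_{i+1}\rhd p_i$. As $N\to\infty$,
\[
\log\frac{\xi_0}{\xi_N}\longrightarrow\frac1{1+\sigma}\int_{t_0}^{1/2}\Bigl(\frac1t-\frac\sigma{1-t}\Bigr)dt=\log R .
\]
The pair $p_0,p_N$ has $\lambda=1/(2-2t_0)$ and $\mu=2t_0$. By~\eqref{eq:close} and $2t_0R<1$, we get $p_0\rhd p_N$ for large $N$. Fix such an $N$ and read indices modulo $N+1$.

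Choose closed squares $Q_i$ centered at $p_i$, so small that $p_{i+1}\rhd p$ for all $p\in Q_i$. Put $Q=\bigcup_iQ_i$. By compactness there is an integer $H$ that exceeds $r+r'$ for all these pairs $(p_{i+1},p)$. To each pair attach the step function of Step~1 with integral $H$ over $[0,1]$. It is positive. Its primitive $V$, with $V(0)=0$, depends continuously on $p$ in the uniform norm. By~\eqref{eq:contrast},
\begin{equation}\label{eq:V}
V(t)=Ht+t(1-t)\xi\qquad\text{for both points $(t,\xi)$ of the pair.}
\end{equation}

\smallskip\noindent\emph{Step 3: a series on which $\Phi_n$ fails.}
For integers $k,z$ with $0<k<n$ put
\[
\pi_n(k,z)=\Bigl(\frac kn,\frac{n(z-Hk)}{k(n-k)}\Bigr),\qquad\mathcal L_n=\{(k,z):\pi_n(k,z)\in Q\}.
\]
The set $\mathcal L_n$ is finite, and it is nonempty for large $n$. By~\eqref{eq:V} its elements satisfy $0<z<Hn$. Let $(k_n,z_n)$ minimize $\Phi_n\bigl(k,\frac zk,\frac{Hn-z}{n-k}\bigr)$ over $\mathcal L_n$. Along a subsequence, the points $\pi_n(k_n,z_n)$ lie in one square $Q_i$ and converge to some $p\in Q_i$.

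Let $V$ be the primitive attached to $(p_{i+1},p)$. Along the subsequence let $V_n$ be the primitive attached to $(p_{i+1},\pi_n(k_n,z_n))$, and for all other $n$ let $V_n=V$. Define a series by
\[
y_j^2=\lfloor nV_n(j/n)\rfloor-\lfloor nV_n((j-1)/n)\rfloor\ge0 .
\]
Its partial sums are integers with $P_n=Hn$. Along the subsequence, \eqref{eq:V} gives $P_{k_n}=z_n$. Since $V_n\to V$ uniformly, the series satisfies (B), and it has $\Db>s\Dw$ at $\theta=t_{i+1}$.

Let $\hat k_n$ minimize $\Phi_n$ on this series. By hypothesis $\hat k_n/n\to t_{i+1}$. Then~\eqref{eq:V} gives $\pi_n(\hat k_n,P_{\hat k_n})\to p_{i+1}$, which is an interior point of $Q$. So $(\hat k_n,P_{\hat k_n})\in\mathcal L_n$ for large $n$. By the choice of $(k_n,z_n)$, the candidate $k_n$ is then also a minimizer for all large $n$ in the subsequence. But $k_n/n$ converges to the time coordinate of $p$, and this differs from $t_{i+1}$ because $p_{i+1}\rhd p$. This contradicts the consistency of every sequence of minimizers. \qed

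\subsubsection{Proof of Corollary~\ref{cor:factor}}
Write $p\,\hS_{a:b}=S_{a:b}+E_{a:b}+W_{a:b}$, where $W_{a:b}$ collects the cross terms. The Cauchy--Schwarz inequality gives $\|W_{a:b}\|\le2\|S_{a:b}\|^{1/2}\|E_{a:b}\|^{1/2}$. Hence (B) holds in the operator norm, with bound $(\sigma+\eta)^2$.

For positive semidefinite $E,E'$ we have $\|E-E'\|\le\max\{\|E\|,\|E'\|\}$. The error and cross terms therefore change the distance between any two block moments by at most $\eta^2+4\sigma\eta+o(1)$. It follows that $\Db\ge\Db^{\rm sig}-\beta$ and $\Dw\le\Dw^{\rm sig}+\beta$. So~\eqref{eq:tol} holds for $f_h$, and Theorem~\ref{thm:char} applies. \qed

\end{document}
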